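# On the Cost of Additional Hidden Layers in Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—*We compare the numbers of hidden units with which networks of different depths approximate one function within uniform error ε. Connections join adjoining layers only, weights are unrestricted, and the output function is a sigmoid in Funahashi's sense: continuous, bounded, nondecreasing and nonconstant. We construct one sigmoid, necessarily singular, for which every set of depths is the set at which some continuous function has bounded cost. At any other fixed depth the cost of this function is $\varepsilon^{-1/j+o(1)}$, where $j\ge1$ is the number of cheap depths below it. For $j=0$ the cost exceeds any rate prescribed before the construction. No sigmoid gives an exponent larger than $1/j$. A function realized exactly at one depth costs $O(\varepsilon^{-1/2})$ at each greater depth, and for a second singular sigmoid a single unit attains this exponent.*

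**Keywords**—Neural network, Sigmoid function, Hidden layer, Depth separation, Lower bound, Cantor set.

## 1. INTRODUCTION

Funahashi (1989) proved that networks with any sigmoid output function and any fixed number of hidden layers approximate all continuous mappings on compact sets. He passed from one hidden layer to several by inserting approximations of the identity, and regarded the resulting realizations as trivial. In his Remark 2 he asked whether additional layers can lower the cost of a realization.

It is now known that they can (Eldan & Shamir, 2016; Telgarsky, 2016; Yarotsky, 2017). Maiorov and Pinkus (1999) constructed a sigmoid for which two hidden layers of bounded size approximate every continuous function on a cube. Cheng, Wang, and Wang (2026) reduced the size to $n+1$ units in dimension $n$, using a discontinuous output function.

For the usual output functions, additional layers also do little harm. One unit can pass a value to the next layer by working near a point of nonzero derivative (see Kidger & Lyons, 2020). Layered threshold networks cannot pass real values, a limitation studied by Kong, Chen, Langer, and Schmidt-Hieber (2025), but they can copy a hidden layer. In both cases a function of bounded cost at one depth has bounded cost at every greater depth. We know of no earlier example in which this fails.

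In this paper we show that, under Funahashi's hypotheses, the depths of bounded cost can form any set whatever. We also determine the worst exponent of the cost at each remaining depth. If one smaller depth is cheap, the exponent is 1, so inserting a staircase approximation of the identity is essentially the best general method. If $j$ smaller depths are cheap, the exponent is $1/j$.

We borrow several devices. Storing countably many functions on separate parts of one sigmoid is the idea of Maiorov and Pinkus (1999). Our upper bound refines a value in stages, as in pipelined analog-to-digital conversion and in the bit extraction of Bartlett, Maiorov, and Meir (1998). Shifted grids are a standard way to obtain uniform error (e.g., Lu, Shen, Yang, & Zhang, 2021). Here they have to be combined without linear hidden units.

## 2. MULTILAYER NETWORKS AND THEIR COST

A *sigmoid* is a nonconstant, bounded, nondecreasing continuous function $\phi:\mathbf R\to\mathbf R$. A network of *depth* $k$ has hidden layers $1,\dots,k$, and its input is layer 0. In Funahashi's terminology it has $k+2$ layers.

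A *form* of layer $\ell$ is an affine combination of the outputs of that layer. Each unit of layer $\ell+1$ applies $\phi$ to a form of layer $\ell$, and the output of the network is a form of layer $k$. We may therefore assume $\phi(-\infty)=0$ and $\phi(+\infty)=1$.

For a continuous function $f$ on a compact set $K\subset\mathbf R^n$, the *cost* $N_k(f,\varepsilon)$ is the least total number of hidden units in a network of depth $k$ whose output is within $\varepsilon$ of $f$ on $K$. It is finite by Funahashi's Theorem 2. We call the depth $k$ *cheap* for $f$ if $N_k(f,\varepsilon)$ stays bounded as $\varepsilon\to0$.

## 3. THE COST AS A FUNCTION OF THE DEPTH

**Theorem 1.** *Let $\phi$ be any sigmoid, let $f:K\to[0,1]$ be continuous, and let $1\le k_1<\dots<k_j<k$ with $j\ge1$. There is a constant $C$, depending only on $k$, such that for $0<\varepsilon<1$*
$$N_k(f,C\varepsilon)\le\sum_{i=1}^jN_{k_i}(f,\varepsilon)+C\varepsilon^{-1/j}.$$

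In the next two theorems $\omega$ is any positive function with $\omega(\varepsilon)\to\infty$ as $\varepsilon\to0$, however slowly. Also $\Gamma$ is any positive nonincreasing function on $(0,1)$, however fast it grows at 0.

**Theorem 2.** *Given $\omega$ and $\Gamma$, there is a sigmoid with the following property. For every set $S$ of positive integers there is a continuous $f_S:[0,1]\to[0,1]$ such that:*

*(a) If $k\in S$, then $N_k(f_S,\varepsilon)\le k+1$ for every $\varepsilon>0$.*

*(b) If $k\notin S$ and $j=|S\cap[1,k]|$, then for all sufficiently small $\varepsilon$, depending on $k$,*
$$N_k(f_S,\varepsilon)\ge\begin{cases}\varepsilon^{-1/j}/\omega(\varepsilon)&\text{if }j\ge1,\\ \Gamma(\varepsilon)&\text{if }j=0.\end{cases}$$

The weights in (a) grow as $\varepsilon\to0$. For a fixed network the answer is different.

**Theorem 3.** *(a) For any sigmoid, if $f$ is exactly the output of a network of depth $k_0$, then $N_k(f,\varepsilon)=O(\varepsilon^{-1/2})$ for each $k>k_0$. The constant depends on $k$ and on the network.*

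*(b) Given $\omega$, there is a sigmoid $\phi$ such that the single unit $f=\phi|_{[0,1]}$ satisfies*
$$\min_{k\ge2}N_k(f,\varepsilon)\ge\varepsilon^{-1/2}/\omega(\varepsilon)$$
*for all sufficiently small $\varepsilon$.*

Theorems 1 and 2, with $\omega(\varepsilon)=\log(1/\varepsilon)$ and $\Gamma(\varepsilon)=1/\varepsilon$, give the following.

**Corollary.** *There is a sigmoid for which every set $S$ of positive integers is the set of cheap depths of a continuous function on $[0,1]$. At each fixed depth $k\notin S$ with $j=|S\cap[1,k]|\ge1$, the cost of this function is $\varepsilon^{-1/j+o(1)}$.*

*Example 1.* For $S=\{1\}$, two units in one hidden layer give every accuracy, while each greater depth needs $\varepsilon^{-1+o(1)}$ units.

*Example 2.* If $S$ consists of the odd numbers, the cost is bounded at every odd depth and is $\varepsilon^{-1/j+o(1)}$ at depth $2j$.

**Remark 1.** If $\phi'(a)$ exists and is finite and nonzero, then $(\phi(a+hy)-\phi(a))/(h\phi'(a))\to y$ locally uniformly as $h\to0$. Hence $N_{k+1}(f,2\varepsilon)\le N_k(f,\varepsilon)+1$. A sigmoid as in the Corollary must therefore be *singular*, that is, have derivative zero almost everywhere. Ours are constant on many intervals. We do not know whether they can be made strictly increasing.

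**Remark 2.** Theorem 3(b) has a consequence for smooth sigmoids when weights are bounded. Fix a small $\varepsilon$ and a bound on the weights and thresholds. The outputs of networks of bounded size then change uniformly little when $\phi$ changes uniformly little. Thus the same lower bound holds, with error $\varepsilon/2$, for the convolution of $\phi$ with a sufficiently narrow Gaussian. This sigmoid is analytic and strictly increasing, but it depends on $\varepsilon$ and on the bound.

## 4. PRELIMINARY 1 (STAIRCASES AND BITS)

Here $\phi$ is any sigmoid. The first lemma is the usual staircase construction; compare the appendix of Funahashi (1989).

**Lemma 1.** *Let $h$ be continuous and nondecreasing with limits 0 and 1, and let $h(\theta_\nu)=\nu/Q$ for $1\le\nu<Q$. For all large $G$,*
$$\Big|h(y)-\frac1Q\sum_{\nu=1}^{Q-1}\phi(G(y-\theta_\nu))\Big|\le\frac3Q\qquad(y\in\mathbf R).$$

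*Proof.* With exact steps in place of the units, the error is at most $1/Q$. As $G\to\infty$, all terms except one whose $\theta_\nu$ is nearest to $y$ approach their steps, uniformly in $y$. q.e.d.

Take the data of Theorem 1, assume $100k\varepsilon\le1$, and put $Q=\lfloor(100k\varepsilon)^{-1/j}\rfloor$. Then
$$100k\varepsilon\le Q^{-j}=O(\varepsilon).\tag{1}$$
In this section and in the proof of Theorem 1, implied constants depend only on $k$. Place optimal networks of depths $k_1,\dots,k_j$ side by side. They provide forms $g_i$ of layer $k_i$ with $|g_i-f|\le\varepsilon$.

A *bit* is a function $b:E\to\{0,1\}$ with $E\subset[0,1]$. A family of bits is *obtained at layer $\ell$ with $m$ units* if, for every $\eta>0$, we can add at most $m$ units so that each bit has a form $\tilde b$ of layer $\ell$ satisfying
$$0\le\tilde b\le1\ \text{ on }K,\qquad|\tilde b(x)-b(f(x))|\le\eta\ \text{ whenever }f(x)\in E.$$
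We use the same letter for a bit and its form. One further unit $\phi(G(b-\frac12))$ passes a bit to the next layer.

The sign $\approx$ means that the difference can be made uniformly as small as we wish. We always choose the gains $G$ of new units first, and the accuracy $\eta$ of the bits feeding them afterwards. This is legitimate because $\phi$ is uniformly continuous and the number of units does not depend on $\eta$.

**Lemma 2.** *Let $1\le i\le j$, $p=Q^{-i}$, $\tau\in\mathbf R$ and $d(y)=\operatorname{dist}(y,\tau+p\mathbf Z)$. At each layer $\ell$ with $k_i<\ell\le k$, the following are obtained with $O(Q)$ units:*

*(a) $O(Q)$ bits on $\{d\ge2\varepsilon\}$, of which $A(y)=\tau+p\lfloor(y-\tau)/p\rfloor$ is a fixed affine combination on that set;*

*(b) for given $a\in[4i\varepsilon,p/2)$, the bit equal to 0 on $\{d\le a-2\varepsilon\}$ and to 1 on $\{d\ge a+2\varepsilon\}$.*

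*Proof.* Since bits can be passed on, it suffices to treat $\ell=k_i+1$.

For $i=1$, let $\theta$ run through $(\tau+p\mathbf Z)\cap[-1,1]$. The units $\phi(G(g_1-\theta))$ give (a), and
$$\sum_\theta\big[\phi(G(g_1-\theta-a))-\phi(G(g_1-\theta-p+a))\big]$$
gives (b). This sum lies in $[0,1]$, because it adds increments of $\phi$ over nonoverlapping intervals.

Let $i>1$, $P=Qp$ and $D=\operatorname{dist}(f,\tau+P\mathbf Z)$, so that $D\ge d(f)$. By induction we have at layer $k_i$ the bits of the staircase $A'$ with spacing $P$. We also have a bit $e$ with $e\approx0$ for $D\le a-6\varepsilon$ and $e\approx1$ for $D\ge a-2\varepsilon$. Let $R$ be $g_i$ minus the form representing $A'$. For small $\eta$,
$$|R-(f-A'(f))|\le3\varepsilon/2\qquad\text{if }D\ge2\varepsilon.\tag{2}$$
The units $\phi(G(R-\nu p))$, $1\le\nu<Q$, together with the bits of $A'$, give (a).

For (b), put $T(\theta)=P/2+e\,(\theta-P/2)$, which is a form of layer $k_i$, and take
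$$\sum_{\nu=0}^{Q-1}\Big[\phi\big(G(R-T(\nu p+a))\big)-\phi\big(G(R-T(\nu p+p-a))\big)\Big].\tag{3}$$
Since $0\le e\le1$, the thresholds are in nondecreasing order and lie in $[a,P-a]$. Hence (3) lies in $[0,1]$. There are three cases.

- If $D\ge a-2\varepsilon$, then $e\approx1$, and (2) shows that (3) has the required values.
- If $2\varepsilon\le D<a-2\varepsilon$, then $R$ is at distance at least $\varepsilon/2$ from $[a,P-a]$. So (3) is $\approx0$, as required.
- If $D<2\varepsilon$, then $e\approx0$ because $a\ge8\varepsilon$. Each bracket is $\approx0$ whatever the value of $R$, again as required. q.e.d.

## 5. PRELIMINARY 2 (SPARSE CANTOR SETS)

Choose $\varepsilon_0>\varepsilon_1>\cdots\to0$ such that, for $r\ge1$,
$$\varepsilon_{r-1}\le2^{-r-2},\qquad\omega(\varepsilon)\ge40\cdot4^r\ \text{ for }\varepsilon<\varepsilon_{r-1}.\tag{4}$$
Choose increasing powers of two $M_r\ge\max(1/\varepsilon_r,\Gamma(\varepsilon_r))$. Then choose numbers $L_i\ge100M_i$ with $L_{i+1}\ge10L_i$.

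We use two kinds of labels: pairs $(\ell,w)$, where $\ell\ge1$ and $w$ is a finite binary word, and integers $q\ge1$. Suppose that all labels are arranged in one sequence, in which $(\ell,w)$ precedes $(\ell,w0)$ and $(\ell,w1)$. If the $i$th label is $(\ell,w)$, put $\lambda_\ell(w)=e^{-L_i}$. If it is $q$, put $z_q=e^{L_i}$. We call these numbers *scales*.

For a finite or infinite word $w$, let $o_\ell(w)$ be the sum of $\lambda_\ell(u)$ over all $u$ such that $u1$ is a prefix of $w$. Let $C_\ell(w)$ be the set of values of $o_\ell$ on the infinite extensions of $w$. For the empty word we write $C_\ell$. With $\lambda=\lambda_\ell(w)$, all scales smaller than $\lambda$ have sum at most $2\lambda^{10}$. Therefore
$$C_\ell(w0)\subset o_\ell(w)+[0,2\lambda^{10}],\qquad C_\ell(w1)\subset o_\ell(w)+\lambda+[0,2\lambda^{10}].\tag{5}$$

So $C_\ell\subset[0,1]$ is a Cantor set. Let $\psi_\ell:\mathbf R\to[0,1]$ be its Cantor function. It sends $o_\ell(w)$ to the binary number $0.w$ and is constant on each complementary interval. For finite $w$ put
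$$t(w)=0.w1,\qquad\xi_\ell(w)=o_\ell(w)+\lambda_\ell(w)/2.$$
By (5),
$$\psi_\ell(y)=t(w)\qquad\text{if }|y-\xi_\ell(w)|\le\lambda_\ell(w)/4.\tag{6}$$

Given positive integers $\ell_q$, consider the closed set
$$\Sigma=\bigcup_q\,(z_q+C_{\ell_q}).$$
We assign a scale to each pair of distinct points of $\Sigma$. If they lie in different copies $q,q'$, it is $\max(z_q,z_{q'})$. If they lie in the same copy $q$, it is $\lambda_{\ell_q}(w)$, where $w$ is the longest common prefix of their words.

**Lemma 3.**

*(a) The distance of two points of $\Sigma$ is within a factor 2 of their scale.*

*(b) If $a,b,a',b'$ are scales, $a\ne b$, and $a/b$ is within a factor 100 of $a'/b'$, then $a=a'$ and $b=b'$.*

*(c) An interval $[c,e^Tc]$ with $c>0$ contains at most $1+|\{i:L_i\le2T\}|$ scales.*

*(d) Let $\gamma\ne0$ and $\delta\in\mathbf R$. For all but at most $9\cdot2^r$ integers $s\in[0,M_r)$, the interval $\delta+\gamma s+[-3|\gamma|,3|\gamma|]$ misses $\Sigma$.*

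*Proof.* Part (a) follows from (5) and the growth of the $L_i$.

In (b), $\log(ab'/a'b)$ is a combination of the $L_i$ with integer coefficients of modulus at most 2. Unless all coefficients vanish, its modulus is at least $7L_1/9>\log100$. So the multisets $\{a,b'\}$ and $\{a',b\}$ coincide.

In (c), every scale in the interval, except the one of least index, has an index $i$ with $0.9L_i\le T$.

The intervals in (d) cover an interval of length at most $2|\gamma|M_r$. Let $X$ be a maximal $|\gamma|$-separated subset of $\Sigma$ in it. The scales of pairs from $X$ lie in $[|\gamma|/2,4|\gamma|M_r]$, so by (c) there are at most $r$ of them. The largest one splits $X$ into two parts, within each of which only smaller scales occur. By induction $|X|\le2^r$. For an exceptional $s$, the point $\delta+\gamma s$ is within $4|\gamma|$ of $X$. Each point of $X$ accounts for at most nine such $s$. q.e.d.

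## 6. PRELIMINARY 3 (THE SIGMOID AND THE MAIN LEMMA)

**Test words.** Enumerate by $m=1,2,\dots$ all pairs $(r_m,P_m)$ with $r_m\ge1$ and $P_m\subset\{1,\dots,r_m\}$. Put $D_0=0$. At stage $m$ write $r=r_m$, $M=M_r$ and $F=2^M$.

Form a tree of words of height $r+2$. Its root is $0^{D_{m-1}+F}1$, and the children of a node $v$ are
$$v_i=v\,0^{i-1}1\qquad(1\le i\le F).$$
A *test word* $w$ of stage $m$ is a leaf of this tree followed by $\log_2M$ arbitrary digits. These digits encode an integer $s(w)\in[0,M)$. We say that $w$ is *below* a node if that node is a prefix of $w$. Choose $D_m$ larger than the lengths of these test words.

Choose a continuous piecewise linear function $Z_m:[0,1]\to[0,2^{-r}]$ that vanishes outside the dyadic interval of the root and satisfies
$$Z_m(t(w))=2^{-r}s(w)/M\tag{7}$$
on the test words of stage $m$. The root intervals of different stages are disjoint.

**Order of the labels.** For each $\ell$, list the empty word first. Then, for $m=1,2,\dots$, list the words with length in $(D_{m-1},D_m]$. Within a stage, a word precedes its extensions, and words beginning with $u1$ precede words beginning with $u0$. Interleave these lists and the labels $q$ into one sequence. This fixes the objects $\lambda_\ell,\psi_\ell,\xi_\ell,z_q$ of Section 5.

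**The sigmoid.** Let $X_{\ell,m}$ be the increasing piecewise linear function on $[0,1]$ with nodes at the multiples of $2^{-D_m}$ and with
$$X_{\ell,m}(0)=0,\qquad X_{\ell,m}(1)=1,\qquad X_{\ell,m}(t(w))=\xi_\ell(w)\quad(|w|<D_m).$$
For a finite set $I$ of stages, possibly empty, put $Z_I=\sum_{m\in I}Z_m$. Choose $\kappa_I>0$ so that $t+\kappa_IZ_I(t)$ is increasing. Enumerate as $(\ell_q,H_q)$, $q\ge1$, all pairs of the following two kinds:

1. $(\ell,\,X_{\ell+1,m})$, for all $\ell$ and $m$;
2. $(\ell,\,t+\kappa_IZ_I(t))$, for all $\ell$ and $I$ such that $\ell\notin P_m$ for every $m\in I$.

Define
$$\phi(y)=\sum_q2^{-q}H_q\big(\psi_{\ell_q}(y-z_q)\big).\tag{8}$$
This is a sigmoid, and it is constant on every interval that misses $\Sigma$. On $[z_q,z_q+1]$ only the $q$th term varies.

The next lemma describes a unit below most children of a node. It either reads one of the stored functions or is constant between a few values of $s$.

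**Lemma 4.** *Let $v$ be a node of the tree of stage $m$ that is not a leaf. Let $\ell\ge1$, and let*
$$y(w)=\alpha\xi_\ell(w)+\beta t(w)+\gamma s(w)+\delta$$
*with arbitrary real coefficients. For all but $O(\log F)$ indices $i$, with an absolute constant, one of the following holds on the test words below $v_i$.*

*(A) $\phi(y(w))=\mathrm{const}+2^{-q}H_q(t(w))$ for some $q$ with $\ell_q=\ell$.*

*(B) There is a set $B$ of at most $9\cdot2^r$ integers, empty if $\gamma=0$, such that $\phi(y(w))$ is constant on $\{w:s(w)\in J\}$ for each interval of integers $J\subset[0,M)$ disjoint from $B$.*

*Proof.* Put $\mu_i=\lambda_\ell(v0^{i-1})$, and let $\rho_i$ be the least $\lambda_\ell(w)$ over test words below $v_i$. The order of the labels, and the fact that $|v|>F$, give
$$\rho_i\le\mu_i^{10},\qquad\mu_{i+1}\le\rho_i^{10},\qquad\mu_1\le e^{-10F}.\tag{9}$$
Put
$$\delta'=\delta+\alpha o_\ell(v)+\beta\,(0.v),\qquad b_i=|\beta|2^{-|v|-i},\qquad c=|\gamma|,\qquad e_i=2b_i+cM.$$
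Below $v_i$ we have
$$\xi_\ell(w)-o_\ell(v)\in\mu_i+[0,2\mu_i^{10}],\qquad t(w)-0.v\in2^{-|v|-i}[1,2].$$
In particular, the terms with $\beta$ and $\gamma$ contribute at most $e_i$ to $|y-\delta'|$.

Let $i_0$ be the first index with $e_{i_0}\ge|\alpha|\rho_{i_0}^2$, or $F+1$ if there is none. We discard $i_0$. For $i>i_0$ we have $e_{i_0}\le2^Fe_i$, so by (9) the term with $\alpha$ contributes at most
$$2|\alpha|\mu_i\le2\rho_{i_0}^8e_{i_0}\le e_i/(50M).\tag{10}$$

Call $i$ *active* if the convex hull of the values of $y$ below $v_i$ contains a point $\sigma_i\in\Sigma$. If $i$ is not active, (B) holds with $B$ empty.

*Case 1: $i<i_0$.* Let $i_1<\dots<i_h$ be the active indices in this range. We discard the last three, so we may assume $h\ge4$. Here $\alpha\ne0$ and
$$|\sigma_{i_a}-\delta'-\alpha\mu_{i_a}|\le3|\alpha|\mu_{i_a}^{10}.\tag{11}$$
For $a<b$, the difference $\sigma_{i_a}-\sigma_{i_b}$ therefore has the sign of $\alpha$, and the scale of the pair is within a factor 4 of $|\alpha|\mu_{i_a}$. Apply Lemma 3(b) to two pairs with different $a$. It shows that this scale is exactly $\mu_{i_a}$. Hence $|\alpha|\le4$, and all the $\sigma_{i_a}$ lie in one copy $z_q+C_\ell$ with $\ell_q=\ell$.

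Suppose $\alpha<0$. The pair $\sigma_{i_1},\sigma_{i_2}$ then places $\sigma_{i_2}$ in $z_q+C_\ell(v_{i_1})$. The pair $\sigma_{i_2},\sigma_{i_3}$ places it in the disjoint set $z_q+C_\ell(v0^{i_2-1})$. Thus $\alpha>0$, and $\sigma_{i_a}\in z_q+C_\ell(v_{i_a})$ for every $a<h$.

By (5) and (11), the affine function
$$E(x)=\delta'+\alpha x-(z_q+o_\ell(v)+x)$$
satisfies $|E(\mu_{i_a})|\le14\mu_{i_a}^{10}$ for $a=h-2$ and $a=h-1$. With $\mu=\mu_{i_{h-2}}$, its slope has modulus at most $56\mu^9$, so $|E|\le\mu^8$ on $[0,1]$. If $i=i_a$ with $a\le h-3$, then $\mu\le\rho_i$. Below $v_i$ we get
$$|y(w)-z_q-\xi_\ell(w)|\le\rho_i^8+4\rho_i^2\le\lambda_\ell(w)/4.$$
By (6), alternative (A) holds.

*Case 2: $i>i_0$ and $b_i>10cM$.* By (10), an active index satisfies $b_i/2\le|\sigma_i-\delta'|\le5b_i/2$. Let $i^*$ be the last active index in this range. For an active $i\le i^*-4$ in the range, $|\sigma_i-\sigma_{i^*}|$ lies in $[b_i/3,3b_i]$. So $b_i$ is within a factor 6 of a scale.

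The $b_i$ form a geometric sequence of length $F$ and ratio $1/2$. By Lemma 3(c), only $O(\log F)$ scales can occur, and each serves a bounded number of indices. We discard all active indices in this range.

*Case 3: $i>i_0$ and $b_i\le c$.* By (10), $|y(w)-\delta'-\gamma s(w)|\le3c$. If $c=0$, then $y$ is constant. Otherwise let $B$ be the exceptional set of Lemma 3(d) for $\gamma$ and $\delta'$. The intervals belonging to $s\in J$ overlap successively and miss $\Sigma$. So $\phi$ is constant on their union, and (B) holds.

The remaining indices satisfy $c<b_i\le10cM$. There are $O(\log M)$ of them, and we discard them. q.e.d.

## 7. PROOF OF THEOREMS 1 AND 2

### Proof of Theorem 1

If $100k\varepsilon>1$, a constant output suffices. If $j=1$ and $k_1=k-1$, apply Lemma 1 with $h(y)=\min(\max(y,0),1)$ to $g_1$. In the other cases put
$$p=Q^{-j}\ \text{ if }k_j\le k-2,\qquad p=Q^{-(j-1)}\ \text{ if }k_j=k-1.$$

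Let $d=\operatorname{dist}(f,p\mathbf Z)$. Let $A_0$ and $A_1$ be points of $p\mathbf Z$ and $p/2+p\mathbf Z$ nearest to $f$. Call $|d-p/4|<2\varepsilon$ the *transition region*. Lemma 2 supplies the following at layer $k-1$, with $O(Q)$ units:

- bits $b$ with $A_0\approx\sum c_bb$, valid for $d\le p/2-2\varepsilon$;
- bits $b'$ with $A_1\approx\sum c_{b'}b'$, valid for $d\ge2\varepsilon$;
- a bit $u$, with $u\approx0$ for $d\le p/4-2\varepsilon$ and $u\approx1$ for $d\ge p/4+2\varepsilon$;
- a bit $v$, valid in the transition region, such that $A_1-A_0\approx(2v-1)p/2$ there.

For $u$ we take $\tau=0$, and for $v$ we take $\tau=-p/4$, both with $a=p/4$. Constant terms are treated as multiples of the bit 1. We now construct layer $k$.

*Step 1.* Put $\rho(y)=\phi(G(y-\frac12))$ and
$$V=\sum c_b\,[\rho(b)-\rho(b+u-1)]+\sum c_{b'}\,[\rho(b'+u-1)-\rho(b'-1)].$$
For valid bits, the two brackets are $\approx b(1-\rho(u))$ and $\approx b'\rho(u)$. Where the bits $b$ are not valid, $u\approx1$ and their brackets are $\approx0$. Where the bits $b'$ are not valid, $u\approx0$ and their brackets are $\approx0$. Hence, on all of $K$,
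$$V\approx(1-\rho(u))A_0+\rho(u)A_1.$$
In particular $|V-f|\le p$. By (1), this finishes the case $k_j\le k-2$.

*Step 2.* Let $k_j=k-1$. Put $\chi(y)=\min(\max(y,0),p)$ and
$$\operatorname{cl}(y,a)=\chi(y+a)-\chi(y-a)-a\qquad(0\le a\le p/4).$$
We always have $|\operatorname{cl}(y,a)|\le a$. For $|y|\le3p/4$, it is the point of $[-a,a]$ nearest to $y$. Set
$$R_0=\operatorname{cl}\Big(g_j-\sum c_bb,\ \frac{(1-u)p}4\Big),\qquad R_1=\operatorname{cl}\Big(g_j-\sum c_{b'}b',\ \frac{up}4\Big).$$

We claim that $R_0=(1-u)(f-A_0)+O(\varepsilon)$. For $d\le p/4-2\varepsilon$, this holds because $u\approx0$ and $|f-A_0|\le p/4$. In the transition region it holds because $f-A_0=\pm p/4+O(\varepsilon)$. Elsewhere it holds because $u\approx1$. In the same way $R_1=u(f-A_1)+O(\varepsilon)$. Therefore
$$V+R_0+R_1=f+(\rho(u)-u)(A_1-A_0)+O(\varepsilon).\tag{12}$$
The sum $R_0+R_1$ consists of the constant $-p/4$ and four terms $\pm\chi$ applied to forms of layer $k-1$. By Lemma 1, $4Q$ units realize it with error $O(p/Q)=O(\varepsilon)$.

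*Step 3.* For large $G$ we can choose $\theta_\nu\in(0,1)$ with $\rho(\theta_\nu)=\nu/Q$. With a further large gain $G'$, put
$$W(u,v)=\frac1Q\sum_{\nu=1}^{Q-1}\Big[\phi\Big(G'\big(u-(1-v)\tfrac\nu Q-v\theta_\nu\big)\Big)-\phi\Big(G'\big(u-\tfrac\nu Q\big)\Big)\Big].$$
We have $W(u,0)=0$, and $W(u,1)$ is within $6/Q$ of $\rho(u)-u$ by Lemma 1. If $u\approx0$ or $u\approx1$, then $W(u,v)\approx0$ for all $v\in[0,1]$, and also $\rho(u)-u\approx0$.

Thus $\frac p2\,[W(u,v)-W(u,1-v)]$ equals the unwanted term in (12) up to $O(\varepsilon)$, both inside and outside the transition region. Subtracting it leaves $f+O(\varepsilon)$. We have added $O(Q)$ units, and $Q\le\varepsilon^{-1/j}$. q.e.d.

### Proof of Theorem 2

Take the sigmoid (8). Given $S$, let $m(r)$ be the stage belonging to the pair $(r,\{1,\dots,r\}\setminus S)$. Put
$$U=\sum_{r\ge1}Z_{m(r)},\qquad f_S=U\circ\psi_1.$$
The series converges uniformly.

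*Step 1: the cheap depths.* Let $k\in S$, fix a stage $m$, and let $x_1\in[0,1]$ be the input. For $\ell<k$, one unit $\phi(z_q+x_\ell)$ of the first kind provides the form
$$x_{\ell+1}=X_{\ell+1,m}(\psi_\ell(x_\ell)).$$
Put $t_\ell=\psi_\ell(x_\ell)$. Each map $\psi_{\ell+1}\circ X_{\ell+1,m}$ is nondecreasing and fixes the multiples of $2^{-D_m}$. Hence $|t_k-t_1|\le2^{-D_m}$.

Let $I=\{m(1),\dots,m(R)\}$. Since $k\in S$, no $P_{m(r)}$ contains $k$. Two units of the second kind in layer $k$ therefore provide $t_k+\kappa_IZ_I(t_k)$ and $t_k$, and hence $Z_I(t_k)$. This tends uniformly to $U(t_1)=f_S(x_1)$ as $R,m\to\infty$, which proves (a).

*Step 2: descent through the tree.* Let $k\notin S$ and $\varepsilon_r\le\varepsilon<\varepsilon_{r-1}$, with $r\ge k$ large. Use stage $m=m(r)$. Consider a network of depth $k$ with $N$ units and error at most $\varepsilon$. If $N>M$, then (b) follows from the choice of $M_r$. So assume $N\le M$.

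Evaluate the network at the inputs $\xi_1(w)$, where $w$ is a test word of stage $m$. By (6) and (7), the target there is $2^{-r}s(w)/M$.

For $\ell=0,\dots,k$ we choose a node $v^\ell$ at level $\ell$ and an interval of integers $J_\ell$ with the following property.

> On the test words below $v^\ell$ with $s(w)\in J_\ell$, every output of layer $\ell$ is an affine combination of $\xi_{\ell+1}(w)$, $t(w)$ and $s(w)$. The term $s(w)$ is absent unless $\ell\in S$.

For $\ell=0$, take the root and $J_0=\{0,\dots,M-1\}$. Given the choice for $\ell-1$, apply Lemma 4 to each unit of layer $\ell$. In all, $O(M\log F)$ children are excluded. This is less than $F=2^M$ when $r$ is large, so we can take a remaining child as $v^\ell$. Let $J_\ell$ be a longest subinterval of $J_{\ell-1}$ avoiding all the sets $B$.

Units satisfying (B) are now constant. For units satisfying (A), there are three possibilities on the test words of stage $m$.

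- $X_{\ell+1,m'}(t(w))=\xi_{\ell+1}(w)$ if $m'\ge m$.
- $X_{\ell+1,m'}(t(w))$ is affine in $t(w)$ if $m'<m$, since $t(w)<2^{-D_{m-1}}$.
- $t+\kappa_IZ_I(t)$ is $t$ plus a multiple of $s$. This multiple vanishes unless $m\in I$, which requires $\ell\notin P_m$, that is, $\ell\in S$.

This proves the property for $\ell$.

If $\ell-1\notin S$, then every $\gamma$ is zero and $J_\ell=J_{\ell-1}$. Otherwise at most $9\cdot2^rN$ integers are removed, so $|J_\ell|+1\ge(|J_{\ell-1}|+1)/(10\cdot2^rN)$. The second case occurs $j$ times, and hence
$$|J_k|+1\ge M\,(10\cdot2^rN)^{-j}.\tag{13}$$

*Step 3: the output.* We claim that
$$2^{-r}(|J_k|-1)/M\le2\varepsilon.\tag{14}$$
Suppose not, and let $g$ be the output of the network. Then for suitable $\theta$ and $G$, the function $\phi(G(g-\theta))$ exceeds $2/3$ on all test words with $s=\max J_k$. It is less than $1/3$ on all test words with $s=\min J_k$.

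Since $k\notin S$, Lemma 4 applies to $G(g-\theta)$ at the node $v^k$, with $\ell=k+1$ and $\gamma=0$. In either alternative, there is a child below which $\phi(G(g-\theta))$ is a nondecreasing function of $t(w)$ on the words with $s(w)\in J_k$.

The tree has height $r+2\ge k+2$, so there are two leaves below this child. Take the word with $s=\max J_k$ at the left leaf and the word with $s=\min J_k$ at the right leaf. They contradict monotonicity, and (14) follows.

From (13), (14) and $M\ge1/\varepsilon$ we obtain
$$(10\cdot2^rN)^{-j}\le2/M+2^{r+1}\varepsilon\le2^{r+2}\varepsilon.$$
For $j=0$ this contradicts (4), so $N>M\ge\Gamma(\varepsilon)$. For $j\ge1$ it gives
$$N\ge\frac{\varepsilon^{-1/j}}{40\cdot4^r}\ge\frac{\varepsilon^{-1/j}}{\omega(\varepsilon)}.$$
q.e.d.

## 8. PROOF OF THEOREM 3 (EXACTLY REALIZED FUNCTIONS)

### Proof of (a)

It suffices to treat one unit $f=\phi(y)$, where $y$ is a form of layer $k_0-1$. We repeat the proof of Theorem 1 with $j=2$, $k_1=k_0-1$, $k_2=k_0$ and $g_2=f$.

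The form $g_1$ occurs only in the case $i=1$ of Lemma 2, in units $\phi(G(g_1-\theta))$. For $0<\theta<1$, replace such a unit by $\phi(G(y-y_\theta))$, where $\phi(y_\theta)=\theta$. Replace it by 1 for $\theta\le0$ and by 0 for $\theta\ge1$.

These functions lie in $[0,1]$ and are nonincreasing in $\theta$. As $G\to\infty$, they tend to the indicator of $f>\theta$, uniformly on $|f-\theta|\ge\varepsilon$. No other property of the replaced units was used. q.e.d.

### Proof of (b)

Use Section 5 with a single Cantor set $C$, no labels $q$, and $\Sigma=C$. Lemma 3 holds with the same proof. Put $D_r=M_1+\dots+M_r$. After the empty word, list the words with length in $(D_{r-1},D_r]$ in lexicographic order, prefixes first and 0 before 1, for $r=1,2,\dots$. The words $0^i$ with $D_{r-1}<i\le D_r$ are then consecutive in the list.

Put $\mu_i=\lambda(0^i)$ and $x_i=\mu_i^2$. By (5), the Cantor function $\psi$ equals $2^{-i-1}$ on the interval $(2\mu_i^{10},\mu_i)$, which contains $x_i$. Let $\phi=H\circ\psi$, where $H$ is continuous and nondecreasing, $H(0)=0$, $H(1)=1$, and
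$$H(2^{-i-1})=2^{-r}\Big(2-\frac{i-D_{r-1}}{M_r}\Big)\qquad(D_{r-1}<i\le D_r).$$
Let $\varepsilon_r\le\varepsilon<\varepsilon_{r-1}$ and $M=M_r$. From now on consider only indices $D_{r-1}<i\le D_r$.

*Step 1.* Let $y_i=\alpha x_i+\delta$. We show that eight cuts divide the indices into intervals on each of which $\phi(y_i)$ is affine in $i$. We may assume $\alpha\ne0$.

Call $i<D_r$ *active* if the closed interval between $y_i$ and $y_{i+1}$ contains a point $\sigma_i\in C$. If $i$ is not active, then $\phi(y_i)=\phi(y_{i+1})$. Let $i_-$ and $i_+$ be the first and last active indices. Call an active $i$ *inner* if $i_-+2\le i\le i_+-2$. At most four active indices are not inner, and we cut after each of them. If there is no inner index, we are done.

For active $i\le i_+-2$, the scale $\Lambda_i$ of the pair $\sigma_i,\sigma_{i_+}$ satisfies
$$|\alpha|x_{i+1}/4\le\Lambda_i\le2|\alpha|x_i.\tag{15}$$
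For inner $i$ this gives
$$\log(1/\mu_i)<\log(\Lambda_{i_-}/\Lambda_i)\le2\log(1/\mu_{i+1})+3.$$
The middle term lies between $0.9\log(1/\Lambda_i)$ and $\log(1/\Lambda_i)$. Since $\mu_i$ and $\mu_{i+1}$ are consecutive scales, it follows that $\Lambda_i=\mu_{i+1}$. In particular $\sigma_i\in C(0^{i+1})\subset[0,2\mu_{i+1}]$.

Let $a$ and $b$ be the first and last inner indices. From (15) at $a$, and from the position of $\sigma_b$, we get
$$\mu_{a+1}\le|\alpha|\le4/\mu_{a+1},\qquad|\delta|\le2\mu_{b+1}+|\alpha|x_b.$$
For $a+2\le i<b$ these imply $\mu_i^{1/5}\le|\alpha|\le\mu_i^{-1/5}$ and $|\delta|\le|\alpha|x_i/2$. Thus $y_i$ has the sign of $\alpha$, and $2\mu_i^{10}<|y_i|<\mu_i$.

On this range, therefore, either $\phi(y_i)=0$ throughout or $\phi(y_i)=\phi(x_i)$ throughout. Both are affine in $i$. Cutting also after $a$, $a+1$, $b-1$ and $b$ proves the assertion.

*Step 2.* Consider a network of any depth $k\ge2$ with $N$ units and error at most $\varepsilon$. By Step 1, all outputs of layer 1 are affine in $i$ on an interval of at least $M/(9N)$ indices. Apply Lemma 3(d) to each unit of layer 2 whose input is not constant there. We obtain a subinterval $J$ on which all outputs of layer 2 are constant, with
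$$|J|+1\ge\frac{M}{90\cdot2^rN^2}.$$
The output of the network is then constant on $J$, so $2^{-r}(|J|-1)/M\le2\varepsilon$. Since $M\ge1/\varepsilon$, it follows that $N^2\ge1/(360\cdot4^r\varepsilon)$. By (4), $N\ge\varepsilon^{-1/2}/\omega(\varepsilon)$. q.e.d.

## 9. SUMMARY

We studied uniform approximation by networks with connections between adjoining layers and a sigmoid output function in Funahashi's sense. In this class, bounded cost at some depths does not imply bounded cost at any other depth: one singular sigmoid produces every possible set of cheap depths.

Cheap depths do restrict the rate at greater depths. With $j\ge1$ cheap depths below a given one, the cost there is $O(\varepsilon^{-1/j})$ for every sigmoid. With an exact realization below it, the cost is $O(\varepsilon^{-1/2})$. Singular sigmoids attain both bounds up to a factor that grows as slowly as one wishes. The corresponding questions for strictly increasing singular sigmoids, and for the number of connections, remain open.
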